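# The Price of an Unknown Activity Ratio in Proximal Gradient-Based Unfolding for Massive Random Access: A Noiseless Large-System Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Unfolded networks for joint activity detection and channel estimation (JADCE) are trained once and then run under changing traffic. Zou, Zhou, Chen and Eldar found in simulations that such networks degrade under mismatch, and they tied the momentum to the number of detected devices. We study how much of the loss from an unknown activity ratio can be removed by better fixed parameters. We work in the noiseless large-system limit, with incoherent pilots, tied analytic weights, equal-power Rayleigh fading and many antennas. The ratio of pilot length to device number is $\delta\le 1/2$. The *price* of a network is the largest factor, over activity ratios $p\le\bar p<\delta$, by which its convergence exponent falls short of the best exponent for known $p$.

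For fixed networks in which every layer removes the inactive rows and leaves the active rows unshrunk, we find the optimal price exactly. It grows as $\frac2\pi\ln\frac1{\delta-\bar p}+O(1)$. A lower bound of the same order holds for every fixed network that has no false positives and whose shrinkage interval eventually stays a fixed distance below the channel norm. The price becomes bounded in two ways. A step size and momentum computed from the number of detected devices attain price one. A fixed network that uses false positives attains a price bounded independently of $\bar p$.

## I. Introduction

In grant-free random access, a base station must identify the active devices and estimate their channels from one block of non-orthogonal pilots. This JADCE task is a row-sparse matrix recovery problem [2]. Algorithm unfolding [3] addresses it by turning the iterations of a recovery method into trainable layers. Networks with one analytic weight matrix and a few scalars per layer converge linearly under a coherence condition [4], [5].

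The authors in [1] combined this design with the minimax concave penalty (MCP) and momentum. They proved that the resulting network, ALPGM-MM, has no false positives and converges at an accelerated rate for suitable parameters. Those parameters depend on the number of active devices. For time-varying traffic they proposed a second network, LPGM-AT, whose momentum is proportional to the current support size, following [6]. Its advantage was shown by simulation against networks trained at one activity ratio. This leaves open whether a better choice of fixed parameters could do equally well.

When the spectrum of the underlying linear problem is known, optimal schedules are classical [7]. They have been used to interpret learned step sizes [8] and adapted to random-matrix spectra [9]. Data-driven tuning is also established. The Onsager coefficient of approximate message passing is a normalized support size [10], and the authors in [11] retune heavy-ball parameters once the support settles. For an unknown spectrum, the authors in [12] showed that a data-independent schedule cannot keep the accelerated rate for all condition numbers. Restart schemes with a grid search lose logarithmic factors [13]. To our knowledge, these works give neither the exact loss for a range of spectra nor a lower bound for networks whose thresholds can react to the load.

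In this paper, we give both for the random model used in the simulations of [1]. All results concern the noiseless large-system limit of Section II. The contributions are as follows.

- We determine the optimal price of fixed *gated* networks, whose layers remove the inactive rows and pass the active rows unchanged. It is an explicit integral that diverges logarithmically as $\bar p\to\delta$.
- We prove a lower bound of the same order for all fixed networks without false positives whose shrinkage interval eventually stays a fixed distance below the channel norm. The early layers may shrink or drop active rows, and the step sizes and momenta may be unbounded.
- We show that the step size and momentum rule of LPGM-AT, used with fixed thresholds after a warm-up, has price at most $1/(1-\delta)$. A corrected rule has price one.
- We construct a fixed network with price at most $200/\sqrt\delta$ for each $\bar p<\delta$. It uses false positives to select its own step sizes. Hence the no-false-positive hypothesis cannot be dropped from the lower bound.

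Section II describes the model and defines the price. Section III states the results, Section IV evaluates them in an example, and Section V concludes. The proofs are in the Appendix.

*Notations:* $\bm S^\dagger$ is the generalized inverse of $\bm S$. A tilde denotes the real-valued counterpart used in [1], so $\tilde{\bm X}$ stacks the real and imaginary parts of $\bm X$. The Chebyshev polynomials of the first and second kind are $T_n$ and $U_n$.

## II. System Model and Problem Formulation

### A. System Model

There are $N$ devices, $M$ antennas and a pilot matrix $\bm S\in\mathbb C^{L\times N}$ of rank $L$. The base station observes
$$\bm Y=\bm S\bm X^*,\qquad \bm X^*=\bm A\bm H,\qquad \bm A=\operatorname{Diag}(a_1,\dots,a_N).$$
The $a_n$ are independent Bernoulli variables whose mean $p$ is the activity ratio. The entries of $\bm H$ are i.i.d. $\mathcal{CN}(0,2/M)$ and independent of $\bm A$. With this normalization, each active row of $\tilde{\bm X}^*$ has norm close to one. Let $\bm Q=\bm S^\dagger\bm S$.

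**Assumption 1.** The constants $\delta\in(0,1/2]$, $p\in(0,\delta)$ and $c>0$ are fixed. As $N\to\infty$, we have $M/\ln N\to\infty$ and
$$\max_{i,j}\big|Q_{ij}-\delta\,\mathbb 1\{i=j\}\big|\le N^{-c}.$$

Taking the trace gives $L/N\to\delta$. The assumption holds for all cyclic shifts of a fixed number $r\ge2$ of Zadoff–Chu roots of prime length. In that case $\delta=1/r$ and $|Q_{ij}|\le1/(r\sqrt L)$ for $i\ne j$. It also holds with probability tending to one for complex Gaussian pilots with $L=\lfloor\delta N\rfloor$, by concentration for a Haar-distributed projection.

### B. The Unfolded Network and Its Large-System Limit

ALPGM-MM starts from $\tilde{\bm X}^{-1}=\tilde{\bm X}^0=\bm0$ and computes
$$\tilde{\bm X}^{k+1}=\mathcal P_k\Big(\tilde{\bm X}^k+\gamma_k\bm B(\tilde{\bm Y}-\tilde{\bm S}\tilde{\bm X}^k)+\beta_k(\tilde{\bm X}^k-\tilde{\bm X}^{k-1})\Big).\tag{1}$$
We use $\bm B=\delta^{-1}\tilde{\bm S}^\dagger$, so $\bm B\tilde{\bm S}$ is symmetric. Up to row factors $1+o(1)$, this is the analytic weight of [1], [4], which minimizes $\|\bm B\tilde{\bm S}\|_F$ subject to a unit diagonal. For the Zadoff–Chu pilots above, the two agree exactly.

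The MCP operator $\mathcal P_k$ multiplies a row of norm $x$ by the gain
$$g_k(x)=\begin{cases}0,&x\le\theta_k,\\[2pt] \dfrac{\kappa_k(x-\theta_k)}{(\kappa_k-\theta_k)x},&\theta_k<x\le\kappa_k,\\[6pt] 1,&x>\kappa_k.\end{cases}$$
Here $0<\theta_k<\kappa_k$, and $\kappa_k=1/(2\eta_k)$ in the notation of [1]. Hard thresholding, $\kappa_k=\theta_k$, is also allowed if neither limiting row norm in (3) equals $\theta_k$.

The limit of (1) is described by the Wachter law
$$\mu_p(d\lambda)=\frac{\sqrt{(\lambda_+-\lambda)(\lambda-\lambda_-)}}{2\pi p\,\lambda(1-\lambda)}\,d\lambda,\qquad \lambda_\pm(p)=\Big(\sqrt{\delta(1-p)}\pm\sqrt{p(1-\delta)}\Big)^2.$$
Its support $I_p=[\lambda_-,\lambda_+]\subset(0,1)$ grows with $p$. We have $\sqrt{\lambda_-\lambda_+}=\delta-p$ and $\lambda_-<\delta<\lambda_+\le4\delta(1-\delta)$. We write $\|\cdot\|_p$ for the norm of $L^2(\mu_p)$.

Define polynomials in $\lambda$ by $q_{-1}=q_0=1$, $f_{-1}=f_0=0$ and
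$$\begin{aligned}y_k&=q_k+(1-\lambda)f_k,\\ \hat q_k&=q_k-(\gamma_k/\delta)\lambda y_k+\beta_k(q_k-q_{k-1}),&\qquad q_{k+1}&=1-g_k(\xi_k)(1-\hat q_k),\\ \hat f_k&=f_k-(\gamma_k/\delta)y_k+\beta_k(f_k-f_{k-1}),&f_{k+1}&=g_k(\zeta_k)\hat f_k,\end{aligned}\tag{2}$$
where
$$\xi_k=\|1-\hat q_k\|_p,\qquad \zeta_k=\sqrt{\tfrac p{1-p}}\,\big\|\sqrt{\lambda(1-\lambda)}\,\hat f_k\big\|_p.\tag{3}$$
These two numbers are the limiting norms of the active and inactive rows before thresholding. Finally, let
$$e_k(p)^2=\|q_k\|_p^2+\big\|\sqrt{\lambda(1-\lambda)}\,f_k\big\|_p^2.\tag{4}$$

**Lemma 1.** *Under Assumption 1, for each fixed $k$, the ratio $\|\tilde{\bm X}^k-\tilde{\bm X}^*\|_F^2/\|\tilde{\bm X}^*\|_F^2$ converges in probability to $e_k(p)^2$. The two terms of (4) are the contributions of the active and inactive rows. If $\zeta_j<\theta_j$ and $\xi_j>\kappa_j$ for all $j<k$, then with probability tending to one, $\tilde{\bm X}^1,\dots,\tilde{\bm X}^k$ have exactly the row support of $\tilde{\bm X}^*$.*

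*Proof:* See Appendix A.

### C. Problem Formulation

The convergence exponent of a network is
$$E(p)=\liminf_{k\to\infty}-\frac1k\ln e_k(p).$$
Thus the system size tends to infinity before the depth does. The benchmark is the classical Chebyshev exponent of $I_p$,
$$E^*(p)=2\operatorname{artanh}\sqrt{\lambda_-/\lambda_+}=\frac12\ln\frac{\delta(1-p)}{p(1-\delta)}.$$
Every choice of parameters satisfies $E(p)\le E^*(p)$, by Lemma 2 in Appendix B. For a maximal activity ratio $\bar p<\delta$, we define the *price*
$$\Pi=\sup_{0<p\le\bar p}\frac{E^*(p)}{E(p)}\ \ge1,$$
with $\Pi=\infty$ if $E(p)\le0$ for some $p\le\bar p$. The price is the worst-case factor in depth, at high accuracy, relative to a network tuned to the true $p$.

A network is *fixed* if $\{\gamma_k,\beta_k,\theta_k,\kappa_k\}$ depend on neither $p$ nor the data. They may depend on $\delta$ and $\bar p$. The following properties are required for all $k$ and all $p\le\bar p$.

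- The network has *no false positives* if $\zeta_k\le\theta_k$, or equivalently $f_{k+1}=0$.
- It is *gated* if, in addition, $\xi_k\ge\kappa_k$.
- It is *strictly gated* if both inequalities are strict.

By Lemma 1, the first property holds whenever the finite network avoids false positives with non-vanishing probability. A gated network obeys the linear recursion
$$q_{k+1}=(1+\beta_k-\gamma_k\lambda/\delta)\,q_k-\beta_kq_{k-1}.\tag{5}$$
The accelerated phase in the proof of [1, Theorem 1] is of this type.

## III. The Price of Adaptation

All statements in this section concern the limit (2)–(4), with $0<\bar p<\delta\le1/2$.

### A. Fixed Gated Networks

Define a probability measure on $I_p$ and a function on $[0,1]$ by
$$\omega_p(d\lambda)=\frac{(\delta-p)\,d\lambda}{\pi\lambda\sqrt{(\lambda_+-\lambda)(\lambda-\lambda_-)}},\qquad h(\lambda)=\ln\left(1+\sqrt{\frac{\lambda(1-\lambda)}{\delta(1-\delta)}}\right).$$

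**Theorem 1.** *Every fixed gated network with $E(\bar p)>0$ satisfies*
$$\int\sup\{E(p):p\le\bar p,\ \lambda\in I_p\}\ \omega_{\bar p}(d\lambda)\le E^*(\bar p).\tag{6}$$
*The infimum of the price over fixed gated networks is*
$$\Pi^*(\bar p)=1+\frac1{E^*(\bar p)}\int h\,d\omega_{\bar p}.\tag{7}$$
*It is approached by strictly gated networks with $\beta_k=0$ and eventually periodic parameters. For fixed $\delta$, as $\bar p\to\delta$,*
$$\Pi^*(\bar p)=\frac2\pi\ln\frac1{\delta-\bar p}+O(1).$$

*Proof:* See Appendix C.

Inequality (6) says that all activity ratios share one budget. In particular, a fixed gated network that is optimal at $\bar p$ has $E(p)\le E^*(\bar p)$ for every $p\le\bar p$. Its exponent does not improve when the traffic becomes lighter.

### B. Fixed Networks Without False Positives

A layer that shrinks active rows applies a gain that depends on $p$. A fixed network can therefore record the load in its early layers, and momentum can carry this record forward. The next result shows that the price remains logarithmic.

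**Theorem 2.** *Every fixed network with no false positives and $\limsup_k\kappa_k<1$ satisfies*
$$\Pi\ge\frac1{900}\log_2\frac{\delta}{\delta-\bar p}.$$

*Proof:* See Appendix D.

The networks constructed for Theorem 1 belong to this class, so its optimal price is of order $\ln\frac1{\delta-\bar p}$ as $\bar p\to\delta$. The hypothesis on $\kappa_k$ is weaker than the choice in the proof of [1, Theorem 1], where $\kappa_k\to0$ in the absence of noise.

### C. Count-Driven Step Size and Momentum

Let $\hat p_k$ be the fraction of nonzero rows of $\tilde{\bm X}^k$. We consider the rules
$$\gamma_k=1,\qquad\beta_k=\hat p_k/\delta,\tag{8}$$
and
$$\gamma_k=\frac1{1-\hat p_k},\qquad\beta_k=\frac{(1-\delta)\hat p_k}{\delta(1-\hat p_k)}.\tag{9}$$
Rule (8) is the step size and momentum rule of LPGM-AT with $c_\beta=1/(2\delta N)$. Rule (9) is Polyak's tuning [7] for the interval $I_{\hat p_k}$.

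**Theorem 3.** *Use either rule with $(\theta_k,\kappa_k)=(1/4,1/2)$, after a suitable finite sequence of fixed layers depending only on $\delta$ and $\bar p$. Then the network is strictly gated. Rule (9) has price one. Rule (8) has*
$$\Pi\le\frac{2E^*(\bar p)}{\ln(\delta/\bar p)}\le\frac1{1-\delta}.$$

*Proof:* See Appendix E.

Theorems 2 and 3 show that the advantage of a count-driven momentum over the class of Theorem 2 is unbounded as $\bar p\to\delta$. No training procedure within that class can remove it. Theorem 3 does not analyze the residual-based thresholds of LPGM-AT.

### D. Fixed Networks With False Positives

If the inactive rows survive a layer, consecutive steps merge into one long step, because $\bm Q$ is a projection. Long steps are needed under heavy load and are harmful under light load. The inactive rows are larger when convergence has been slow, so a fixed threshold can switch the long steps on when they are needed.

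**Theorem 4.** *For every $\bar p<\delta$ there is a fixed network, with false positives allowed, that satisfies $\Pi\le200/\sqrt\delta$. It has $\beta_k=0$, bounded step sizes and $\limsup_k\kappa_k\le1/2$, and it never shrinks active rows.*

*Proof:* See Appendix F.

The constant is too large for practical use. The theorem shows that the divergence in Theorem 2 comes from excluding false positives, which is the property on which the analysis in [1] is built.

## IV. Numerical Example

The main simulations in [1] use $\delta=1/2$, with activity ratios that include $0.1$ and $0.15$. The table evaluates the limiting formulas for this $\delta$, rounded to one decimal. The entries are not simulation results, and [1] uses only six antennas.

| $\bar p$ | Best fixed gated network, (7) | Upper bound for rule (8) | Rule (9) |
|---|---|---|---|
| $0.15$ | $1.7$ | $1.4$ | $1$ |
| $0.30$ | $2.1$ | $1.7$ | $1$ |
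| $\to0.5$ | $\infty$ | $2$ | $1$ |

At $\bar p=0.15$, every fixed gated network thus needs about 70% more layers than rule (9) at some activity ratio.

## V. Conclusion

We quantified the cost of an unknown activity ratio for the unfolded network of [1] in the noiseless large-system limit. Fixed gated networks pay the exact price (7), which diverges logarithmically as $\bar p\to\delta$. The same order is unavoidable for fixed networks with no false positives and $\limsup_k\kappa_k<1$. Counting the detected devices removes the price, and allowing false positives makes it bounded. We have not determined the sharp constants in Theorems 2 and 4. Noise, unequal received powers and layer-dependent weight matrices are not covered.

## Appendix

### A. Proof of Lemma 1

Wachter limits for random subsets of deterministic frames were studied in [15], [16]. We also need control of individual rows, so we give a direct argument. It uses three standard facts.

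- The Efron–Stein inequality: $\operatorname{Var}F\le p(1-p)\sum_l\mathbb E|\Delta_lF|^2$, where $\Delta_lF=F|_{a_l=1}-F|_{a_l=0}$.
- Hypercontractivity [17, Ch. 10]: a polynomial of degree at most $d$ in the $a_l$ satisfies $\|F\|_{L^r}\le C_{d,r,p}\|F\|_{L^2}$ for $2\le r<\infty$.
- For free projections of traces $p<\delta\le1/2$, the compression of the second to the range of the first has law $\mu_p$ [18].

*1) Diagonal entries.* Put $\bar{\bm A}=\bm A-p\bm I$, $\bar{\bm Q}=\bm Q-\delta\bm I$ and $\bm W_m=\bar{\bm Q}(\bar{\bm A}\bar{\bm Q})^m$, so that $\|\bm W_m\|\le1$. Let $\varrho_m=\max_{i,j}\|(W_m)_{ij}\|_{L^2}$. Telescoping over the occurrences of $\bar{\bm A}$ gives
$$\Delta_l(W_m)_{ij}=\sum_{s+t=m-1}(W_s)_{il}\big|_{a_l=1}\,(W_t)_{lj}\big|_{a_l=0}.$$
Fixing $a_l$ increases a moment by at most a constant factor. Hölder's inequality, hypercontractivity and $\sum_l|(W_t)_{lj}|^2\le1$ therefore give, for any indices $i_l$,
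$$\sum_l\|\Delta_l(W_m)_{i_lj}\|_{L^2}^2\le C\max_{s<m}\varrho_s^2.$$
With $i_l=i$, this bounds the variance of $(W_m)_{ij}$. With $i_l=l$ and Cauchy–Schwarz, it bounds the mean
$$\mathbb E(W_m)_{ij}=p(1-p)\sum_l\bar Q_{il}\,\mathbb E\,\Delta_l(W_{m-1})_{lj}.$$
By induction, $\varrho_m\le C_mN^{-c}$. Hypercontractivity and a union bound then give $\max_{i,j}|(W_m)_{ij}|\to0$ in probability.

It follows that $\bm A$ and $\bm Q$ are asymptotically free. Moreover, every polynomial in $\bm A,\bm Q$ is a linear combination of $\bm I$, $\bm A$ and matrices $\bm A^u\bm W_m\bm A^v$ with $u,v\in\{0,1\}$. Hence its $i$th diagonal entry is, uniformly within $o(1)$, a constant that depends only on $a_i$.

*2) The recursion.* Let $\bm G=\bm A\bm Q\bm A$ and $\bm C=(\bm I-\bm A)\bm Q\bm A$. Then
$$\bm C^{\mathrm H}\bm C=\bm G-\bm G^2,\qquad \bm Q\bm A=\bm G+\bm C,\qquad \bm Q\bm C=(\bm G+\bm C)(\bm I-\bm G).$$
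Suppose that $\bm X^*-\bm X^j=(q_j(\bm G)+\bm Cf_j(\bm G))\bm X^*$ for $j\le k$. By these identities, the argument of $\mathcal P_k$ is the real form of $\bm R\bm H$, where
$$\bm R=\big(\bm I-\hat q_k(\bm G)-\bm C\hat f_k(\bm G)\big)\bm A.$$
By step 1, the diagonal entries of $\bm R\bm R^{\mathrm H}$ are uniformly close to their average over the active rows, or over the inactive rows. These averages tend to $\xi_k^2$ and $\zeta_k^2$.

Given $\bm A$, the real and imaginary parts of row $i$ of $\bm R\bm H$ have squared norms distributed as $(\bm R\bm R^{\mathrm H})_{ii}\chi_M^2/M$. Since $M/\ln N\to\infty$, all row norms converge uniformly to $\xi_k$ or $\zeta_k$. When $\zeta_k<\theta_k$ and $\xi_k>\kappa_k$, the gains are exactly zero or one with probability tending to one. The representation then holds exactly at layer $k+1$, which proves the support claim.

In general, suppose that the representation holds up to a Frobenius error $o(\sqrt N)$. Then all but $o(N)$ rows still have norm within $o(1)$ of their limit. The gain lies in $[0,1]$ and is continuous at $\xi_k$ and $\zeta_k$. Hence the representation holds at layer $k+1$ up to $o(\sqrt N)$. Computing the row norms of the error in the same way gives (4). ∎

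### B. Auxiliary Lemmas

By induction in (2), $q_k(0)=1$, $\deg q_k\le k$ and $\deg f_k\le k-1$. Put $t_p=e^{-E^*(p)}$. For fixed $p$, with $t=t_p$, define
$$\lambda(w)=\delta(1-p)(1-tw)(1-t/w).\tag{10}$$
Then $\lambda(t)=0$, and $\lambda(e^{i\vartheta})$ runs over $I_p$ as $\vartheta$ runs over $[0,\pi]$. Under this map, $\omega_p$ is the image of the Poisson measure $\frac{1-t^2}{|1-te^{i\vartheta}|^2}\frac{d\vartheta}{\pi}$.

The next lemma is classical; see [14] for the underlying potential theory.

**Lemma 2.** *If $\deg q\le k$ and $q(0)=1$, then*
$$\max_{I_p}|q|\le C_p(k+1)^{3/2}\|q\|_p,\qquad -\int\ln|q|\,d\omega_p\le kE^*(p).\tag{11}$$
*The second bound is an equality for $k=1$ and $q=1-\lambda/z$ with $z\in I_p$. Consequently, $E(p)\le E^*(p)$ for every network.*

*Proof:* The density of $\mu_p$ is at least a constant times the semicircle density on $I_p$. Expanding $q$ in the $U_j$ and using $|U_j|\le j+1$ gives the first bound.

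For the second, apply the Poisson inequality at $w=t$ to the logarithm of the modulus of the polynomial $w^kq(\lambda(w))$. For $q=1-\lambda/z$ with $z\in I_p$, both zeros of this polynomial lie on the unit circle, so equality holds.

Together, the two bounds give $e_k\ge C_p^{-1}(k+1)^{-3/2}t_p^k$. ∎

Let $\hat e_k$ denote (4) with $(\hat q_k,\hat f_k)$ in place of $(q_k,f_k)$. For each $\lambda$, the map $(q,f)\mapsto(\lambda y,y)$ with $y=q+(1-\lambda)f$ is an orthogonal projection for the form $q^2+\lambda(1-\lambda)f^2$. Therefore
$$\begin{gathered}\hat e_k\le\max\{1,|1-\gamma_k/\delta|\}\,e_k+|\beta_k|(e_k+e_{k-1}),\\ \zeta_k\le\hat e_k,\qquad\xi_k\ge1-\hat e_k,\qquad e_{k+1}\le\hat e_k\ \text{ if }\xi_k\ge\kappa_k.\end{gathered}\tag{12}$$
Call a layer *plain* if $(\theta_k,\kappa_k)=(1/4,1/2)$. By (12), a plain layer is strictly gated whenever $\hat e_k<1/4$.

**Lemma 3 (warm-up).** *For every $\varepsilon>0$ there are finitely many fixed, strictly gated layers with $\beta_k=0$, after which $q_{k_0}=q_{k_0-1}$ and $e_{k_0}(p)\le\varepsilon$ for all $p\le\bar p$.*

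*Proof:* The law $\mu_p$ has mean $\delta$ and variance $p\delta(1-\delta)$. Let $\rho_p=p(1-\delta)/\delta<1$.

With $\gamma_0=1$ we get $\zeta_0^2=\rho_p$, $\xi_0^2=1+\rho_p$ and $\|\hat q_0\|_p^2=\rho_p$. Choose $\sqrt{\rho_{\bar p}}<\theta_0<\kappa_0<1$.

Next put $s=1-\sqrt{\rho_{\bar p}}$ and use $\gamma_k=\delta s$. Then $\hat q_k=(1-s\lambda)q_k$, $\xi_k\ge s$ and $\zeta_k\le s/2$. Choose $s/2<\theta_k<\kappa_k<s$. Each such layer multiplies the error by at most $1-s\lambda_-(\bar p)<1$. Once the error is below $\varepsilon$, add one layer with $\gamma_k=0$ and the same thresholds. ∎

### C. Proof of Theorem 1

Write $\lambda=\sin^2u$, $\delta=\sin^2\alpha$ and $p=\sin^2\varphi$, with angles in $[0,\pi/2]$. Then $\lambda\in I_p$ if and only if $|u-\alpha|\le\varphi$. Also $t_p=\tan\varphi/\tan\alpha$ and
$$\tan(u-\alpha)=\frac{\lambda-\delta}{\sqrt{\lambda(1-\lambda)}+\sqrt{\delta(1-\delta)}}.$$
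Hence
$$\lambda\in I_p\iff|1-\lambda/\delta|\,e^{-h(\lambda)}\le t_p.\tag{13}$$
Below, $I,\omega,t,\bar E$ stand for $I_{\bar p},\omega_{\bar p},t_{\bar p},E^*(\bar p)$.

*1) Lower bound.* By (5), the polynomial $q_k$ is the same for all $p\le\bar p$. By the first bound in (11), $\liminf_k-\frac1k\ln|q_k(\lambda)|\ge E(p)$ for $\lambda\in I_p$. Since $E(\bar p)>0$, we have $|q_k|\le1$ on $I$ for large $k$. Fatou's lemma and the second bound in (11) give (6).

If $E(p)\ge E^*(p)/\Pi$ for all $p\le\bar p$, then by (13) the integrand in (6) is at least
$$\big(h(\lambda)-\ln|1-\lambda/\delta|\big)/\Pi .$$
By Lemma 2, $-\int\ln|1-\lambda/\delta|\,d\omega=\bar E$. Thus $\Pi\ge\Pi^*(\bar p)$.

*2) The function $h$ is a potential.* For a measure $\nu$ on $I$, put
$$V_\nu(\lambda)=-\int\ln|1-\lambda/z|\,\nu(dz).$$
Lemma 2 gives $\int V_\nu\,d\omega=\bar E\,\nu(I)$. We show that $h=V_\nu$ on $I$ for a *positive* measure $\nu$.

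Use the coordinate $\vartheta$ of (10) with $p=\bar p$. For $n\ge1$ define
$$u_n=\cosh n\bar E-\cos n\vartheta,\qquad\nu_n=\Big(\frac{\sinh n\bar E}{\bar E}-n\cos n\vartheta\Big)\frac{d\vartheta}\pi.$$
The measure $\nu_n$ is positive because $\sinh x\ge x$. The expansion
$$\ln|\cos\vartheta-\cos\vartheta'|=-\ln2-2\sum_{n\ge1}\frac{\cos n\vartheta\cos n\vartheta'}n$$
shows that $V_{\nu_n}-u_n$ is constant on $I$. Both functions have $\omega$-integral $\sinh n\bar E$. Hence $V_{\nu_n}=u_n$, and it suffices to show that $h$ is a nonnegative combination of the $u_n$.

For real $\tau$ with $0<|\tau|<t$, (10) gives on $I$
$$\ln\Big(1-\frac\lambda{\lambda(\tau)}\Big)=\ln\frac{|1-\tau e^{i\vartheta}|^2}{(1-\tau t)(1-\tau/t)}=\sum_{n\ge1}\frac{2\tau^n}n\,u_n.$$
Given $v>0$, write $-v=\lambda(\tau)$ and $1+v=\lambda(-\tau')$ with $0<\tau<t$ and $0<\tau'<1$. The midpoint of $I$ is $\delta+\bar p-2\delta\bar p\le1/2$. So $1+v$ is at least as far from the midpoint as $-v$ is, and $\tau'\le\tau$. Therefore
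$$\ln\Big(1+\frac{\lambda(1-\lambda)}{v(1+v)}\Big)=\ln\Big(1+\frac\lambda v\Big)+\ln\Big(1-\frac\lambda{1+v}\Big)=\sum_{n\ge1}\frac2n\big(\tau^n+(-\tau')^n\big)u_n$$
has nonnegative coefficients. The identity
$$\ln(1+\sqrt y)=\frac1\pi\int_0^\infty\ln\Big(1+\frac y{x^2}\Big)\frac{dx}{1+x^2}$$
expresses $h$ as a positive mixture of these functions. By Tonelli's theorem, $h=V_\nu$ with $\nu\ge0$. Its mass is $m=\bar E^{-1}\int h\,d\omega=\Pi^*(\bar p)-1$.

*3) Construction.* Choose $\lceil mn\rceil$ points $z_{n,i}\in I$ such that their counting measure, divided by $n$, converges weakly to $\nu$. Let $F_n=\prod_i(1-\lambda/z_{n,i})$.

The kernel $\ln|1-\lambda/z|$ is upper semicontinuous and bounded above on $I\times I$. Thus $\lambda_n\to\lambda$ implies $\limsup_n\frac1n\ln|F_n(\lambda_n)|\le-h(\lambda)$. Fix $\epsilon\in(0,\bar E)$. By compactness and continuity of $h$, we have $|F_n|\le e^{-n(h-\epsilon)}$ on $I$ for large $n$. By (13),
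$$\big|(1-\lambda/\delta)^nF_n\big|\le e^{-n(E^*(p)-\epsilon)}\quad\text{on }I_p,\ \text{ for all }p\le\bar p.$$

After the warm-up, cycle through the roots $z$ of this polynomial, using plain layers with $\gamma_k=\delta/z$ and $\beta_k=0$. All partial products are uniformly bounded on $I$. If $\varepsilon$ in Lemma 3 is small enough, induction with (12) gives $\hat e_k<1/4$ throughout. The network is then strictly gated, and
$$E(p)\ge\frac n{n+\lceil mn\rceil}\big(E^*(p)-\epsilon\big).$$
Since $E^*(p)\ge\bar E$, its price is arbitrarily close to $1+m$ for small $\epsilon$ and large $n$.

*4) Asymptotics.* As $\bar p\to\delta$,
$$\lambda_+=4\delta(1-\delta)+O(\delta-\bar p),\qquad\lambda_-=\frac{(\delta-\bar p)^2}{\lambda_+},\qquad\frac{\delta-\bar p}{\bar E}=\frac{\lambda_+}2+O(\lambda_-).$$
Near zero, $h(\lambda)=\sqrt{\lambda/(\delta(1-\delta))}+O(\lambda)$. Hence
$$\int_I\frac{h(\lambda)\,d\lambda}{\lambda\sqrt{(\lambda_+-\lambda)(\lambda-\lambda_-)}}=\frac{\ln(1/\lambda_-)}{\sqrt{\lambda_+\delta(1-\delta)}}+O(1).$$
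Substituting into (7) gives $\Pi^*=\frac1\pi\ln(1/\lambda_-)+O(1)=\frac2\pi\ln\frac1{\delta-\bar p}+O(1)$. ∎

### D. Proof of Theorem 2

Assume $\Pi<\infty$, and put
$$J=\Big\lfloor\log_2\frac\delta{\delta-\bar p}\Big\rfloor,\qquad r=\lfloor222\,\Pi\rfloor+1.$$
Then $223\le r\le223\,\Pi$. We suppose that $J\ge4r$ and derive a contradiction. This gives $J+1\le892\,\Pi$, which proves the theorem.

*1) Dyadic loads.* For $1\le j\le J$, define $p_j$ by $\lambda_-(p_j)=d_j:=\delta4^{-j}$. Since $\lambda_-(\bar p)\le(\delta-\bar p)^2/\delta$, we have $p_j\le\bar p$. Since $\delta\le\lambda_+\le4\delta$,
$$2^{-j}\le E^*(p_j)\le2.2\cdot2^{-j}.$$
Let $q_k^{(j)}$ be the polynomial $q_k$ at $p_j$, and let $\epsilon_j=2^{-j}/(2\Pi)$. By Lemma 2, for all large $k$,
$$|q_k^{(j)}|\le e^{-\epsilon_jk}\quad\text{on }I_{p_j}.\tag{14}$$

Consider the shells $\Sigma_j=[d_j,4d_j]\subset I_{p_j}$, which have disjoint interiors. For $j\le i$, the density of $\omega_{p_i}$ on $\Sigma_j$ is at least
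$$\frac{\sqrt{d_i}}{\pi\lambda^{3/2}}\ge\frac{2^{j-i}}{8\pi d_j}.\tag{15}$$
Say that $i$ *covers* $j\le i$ if, for every large $k$, we have $|q_k^{(i)}|\le e^{-\epsilon_jk/2}$ on a subset of $\Sigma_j$ of measure $d_j$.

By (14), $-\ln|q_k^{(i)}|\ge0$ on $I_{p_i}$. By (15), each covered shell contributes at least $2^{-i}k/(32\pi\Pi)$ to its $\omega_{p_i}$-integral. By (11), this integral is at most $2.2\cdot2^{-i}k$. Hence
$$\text{each }i\text{ covers at most }70.4\,\pi\,\Pi<r\text{ shells.}\tag{16}$$

*2) A common recursion.* At each $p_j$ we have $\xi_k\ge\|1-q_{k+1}\|_{p_j}\to1$. As $\limsup\kappa_k<1$ and $f_k=0$, there is $k_0$ such that all $q_k^{(j)}$ obey (5) for $k\ge k_0$. Write $\bm z_j=(q_{k_0}^{(j)},q_{k_0-1}^{(j)})\ne\bm0$. Then
$$q_k^{(j)}=v_k\,q_{k_0}^{(j)}+v'_k\,q_{k_0-1}^{(j)},$$
where the polynomials $v_k,v_k'$ do not depend on $j$. With $D_{k,l}=v_kv_l'-v_lv_k'$, we get
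$$q_k^{(i)}q_l^{(j)}-q_l^{(i)}q_k^{(j)}=\det(\bm z_i,\bm z_j)\,D_{k,l}.\tag{17}$$
By (5), $D_{k,k+1}=\beta_kD_{k-1,k}$, so these are constants. As a function of $l$, $D_{k,l}$ obeys (5) and vanishes at $l=k$. Hence $\deg D_{k,l}\le l-k$ for $l\ge k$.

Suppose that $\det(\bm z_j,\bm z_r)=0$ for all $j\le r$. Then each $q_k^{(r)}/q_k^{(j)}$ is a rational function independent of $k$, and it is bounded away from its poles. By (14), $r$ covers all $j\le r$, contrary to (16). So $\Delta=\det(\bm z_i,\bm z_r)$ is a nonzero polynomial for some $i<r$.

Put $\epsilon=\epsilon_r$. By (14) and (17), $|\Delta D_{k,l}|\le2e^{-2\epsilon k}$ on $\Sigma_1=[\delta/4,\delta]$ for large $k\le l$. By Chebyshev's extremal inequality, the maximum of a polynomial of degree $d$ on $[0,\delta]$ is at most $3^d$ times its maximum on $\Sigma_1$. Consequently,
$$|\Delta D_{k,l}|\le Ce^{-\epsilon k}\quad\text{on }[0,\delta],\qquad k\le l\le(1+\epsilon/2)k.\tag{18}$$
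Here and below, $C$ does not depend on $k$ or $l$.

*3) The heaviest load covers many shells.* Fix $j$ with $3r<j\le J$, and let $k$ be large. Choose integers
$$\lfloor2^{-j}k\rfloor=m_0<m_1<\dots<m_n=k,\qquad m_{s+1}\le(1+\epsilon/2)m_s,\qquad n+1\le3j/\epsilon.$$
By (11), (14) and Markov's inequality, the set where $|q_{m_s}^{(j)}|<e^{-\epsilon m_s/4}$ has $\omega_{p_j}$-measure at most $9\cdot2^{-j}/\epsilon$. By (15), the union of these $n+1$ sets meets $\Sigma_j$ in Lebesgue measure at most
$$216\pi\,j2^{-j}\epsilon^{-2}d_j\le648\pi\,r^32^{-r}d_j<d_j.$$
The first inequality uses $\epsilon^{-2}\le r^24^r$ and $j2^{-j}\le3r8^{-r}$.

Remove this union from $\Sigma_j$. Also remove fixed neighborhoods of the zeros of $\Delta$, of total length at most $d_j$. A set of measure at least $d_j$ remains. On it, (17) and (18) give
$$\left|\frac{q^{(J)}_{m_{s+1}}}{q^{(j)}_{m_{s+1}}}-\frac{q^{(J)}_{m_s}}{q^{(j)}_{m_s}}\right|\le Ce^{-\epsilon m_s+\epsilon(m_s+m_{s+1})/4}\le C.$$
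Also $|q_{m_0}^{(J)}/q_{m_0}^{(j)}|\le e^{\epsilon m_0/4}\le e^{\epsilon_jk/4}$. Summing over $s$ and using (14),
$$|q_k^{(J)}|\le\big(e^{\epsilon_jk/4}+Cn\big)e^{-\epsilon_jk}\le e^{-\epsilon_jk/2}$$
for large $k$. So $J$ covers at least $J-3r\ge r$ shells, contrary to (16). ∎

### E. Proof of Theorem 3

As long as the layers are strictly gated, $\hat p_k=N^{-1}\sum_na_n$ with probability tending to one. This quantity depends only on $\bm A$ and converges to $p$. The argument of Appendix A therefore applies, with $\hat p_k$ replaced by $p$ in the limit.

After the warm-up, $\gamma$ and $\beta$ are constant. Let $x=(1+\beta-\gamma\lambda/\delta)/(2\sqrt\beta)$. Recursion (5) gives
$$q_{k_0+j}=\beta^{j/2}\big(U_j(x)-\sqrt\beta\,U_{j-1}(x)\big)\,q_{k_0}.$$
We have $|x|\le1$ exactly when $|1-\sqrt{\gamma\lambda/\delta}|\le\sqrt\beta$. On $I_p$,
$$\big|\sqrt{\lambda/\delta}-\sqrt{1-p}\big|\le\sqrt{p(1-\delta)/\delta}.$$
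For rule (9), this is precisely the required inequality. For rule (8), it suffices that
$$1-\sqrt{1-p}\le\sqrt{p/\delta}\,\big(1-\sqrt{1-\delta}\big),$$
which holds because $(1-\sqrt{1-p})/\sqrt p$ is increasing.

Thus $e_{k_0+j}\le(2j+1)\beta^{j/2}\varepsilon$, with $\beta\le\bar p/\delta<1$ under both rules. For small $\varepsilon$, induction with (12) shows that all later layers are strictly gated. Hence $E(p)\ge\frac12\ln(1/\beta)$, which equals $E^*(p)$ for rule (9).

For rule (8), this gives
$$\frac{E^*(p)}{E(p)}\le\frac{2E^*(p)}{\ln(\delta/p)}=1+\frac{\int_p^\delta du/(1-u)}{\int_p^\delta du/u}.$$
The last fraction is a weighted mean of $u/(1-u)$ over $[p,\delta]$. It increases with $p$ and is at most $\delta/(1-\delta)$. ∎

### F. Proof of Theorem 4

All layers have $\beta_k=0$. Call a layer *open* if $g_k(\zeta_k)=1$ and *closed* if $g_k(\zeta_k)=0$.

*1) Merging steps.* Suppose that the active rows are not shrunk. By (2), an open layer multiplies $y_k$ by $1-\gamma_k/\delta$. Start from a state $(q,0)$ and run several layers, all open except possibly the last. Let $m$ be the product of their factors $1-\gamma_k/\delta$. Before the last thresholding, the state is
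$$\hat q=\big(1-(1-m)\lambda\big)q,\qquad\hat f=-(1-m)q.\tag{19}$$

*2) One period.* Take an even $n\ge\pi/\sqrt{\lambda_-(\bar p)}$. Write
$$T_n(1-2\lambda)=\prod_{i=1}^n(1-\lambda/z_i),\qquad z_i=\sin^2\frac{(2i-1)\pi}{4n}.$$
Then $\prod_iz_i^{-1}=2^{2n-1}$ and $z_i\ne1/2$. Let $\ell_i$ be the least odd integer with $2^{\ell_i}\ge1/z_i$, so that $\sum_i\ell_i\le4n$. Put $\sigma_i=((1-z_i)/z_i)^{1/\ell_i}$. Then $0<\sigma_i\le2$ and $\sigma_i\ne1$.

Block $i$ consists of $\ell_i$ layers with $\gamma=\delta(1+\sigma_i)$, followed by $\ell_i$ layers with $\gamma=\delta$. Its first $\ell_i-1$ layers are *test layers*, and the others are plain. Suppose that the plain layers are closed.

- If all test layers are open, (19) shows that the block multiplies $q$ by $(1-\lambda/z_i)(1-\lambda)^{\ell_i}$.
- If all test layers are closed, it multiplies $q$ by $[(1-(1+\sigma_i)\lambda)(1-\lambda)]^{\ell_i}$. This has modulus at most one on $[0,1]$.

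A period consists of blocks $1,\dots,n$, then $n$ plain layers with $\gamma=1$, then $n$ plain layers with $\gamma=1/4$. It has at most $10n$ layers. When closed, the last $2n$ layers multiply $q$ by $[(1-\lambda/\delta)(1-\lambda/(4\delta))]^n$. On $I_p$, this factor has modulus at most $\min\{1,3t_p\}^n$, by $\lambda\le4\delta$, (13) and $e^h\le3$.

*3) Thresholds.* By (12), as long as active rows are not shrunk, errors grow by at most $\Gamma=\delta^{-10n}$ within a period. Choose $c_0\in(0,1]$ such that
$$\sqrt{\frac p{1-p}\,\lambda(1-\lambda)}\;\big|1-(-\sigma_i)^l\big|\ge c_0$$
for all $p\le\bar p$ with $t_p>1/9$, all $\lambda\in I_p$, all $i$ and all $1\le l\le\ell_i$. For periods $s=0,1,\dots$, set
$$\tau_i(s)=\tfrac14\,\chi^i\,3^{-is},\qquad\chi=\frac{c_0}{2\cdot3^n\,\Gamma^2}.$$
In period $s$, the test layers of block $i$ use $(\theta,\kappa)=(\tau_i(s),2\tau_i(s))$. Precede period $0$ by the warm-up with $\varepsilon=\tau_n(0)/\Gamma$.

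*4) An invariant.* For $p\le\bar p$, define
$$j=\begin{cases}n,&t_p\le1/9,\\ \lfloor n\sqrt{\lambda_-(p)}/\pi\rfloor,&t_p>1/9.\end{cases}$$
In the second case $1\le j<n$ and $4z_j\le\lambda_-(p)$. We claim that the error at the start of period $s$ is at most $\tau_j(s)/\Gamma$. This holds for $s=0$.

Assume it for $s$. By (12), $\hat e_k\le\tau_j(s)<1/4$ throughout the period. So no active row is shrunk, all plain layers are closed, and the test layers of blocks $i\le j$ are closed. There are three cases.

- If $t_p\le1/9$, every layer is closed. The period multiplies the error by at most $(3t_p)^n\le3^{-n}$.
- Suppose that $t_p>1/9$ and all test layers of blocks $i>j$ are open. Then the period multiplies $q$ by a polynomial whose modulus on $I_p$ is at most
$$\prod_{i>j}|1-\lambda/z_i|=\frac{|T_n(1-2\lambda)|}{\prod_{i\le j}|1-\lambda/z_i|}\le3^{-j}.$$
- Otherwise, some block $i>j$ has a first test layer that is not open. There $\zeta_k\le2\tau_{j+1}(s)$. By (19) and the choice of $c_0$, the error at the start of that block is at most $2\tau_{j+1}(s)/c_0$. The error at the end of the period is then at most
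$$2\Gamma\chi\,\tau_j(s)/c_0=3^{-n}\tau_j(s)/\Gamma.$$

In each case the invariant holds for $s+1$.

*5) The exponent.* If $t_p\le1/9$, the first case gives
$$E(p)\ge\tfrac1{10}\ln\tfrac1{3t_p}\ge\tfrac1{20}E^*(p).$$
If $t_p>1/9$, the invariant gives
$$E(p)\ge\frac{j\ln3}{10n}\ge\frac{\ln3}{20\pi}\sqrt{\lambda_-(p)}\ge\frac{\ln3}{20\pi}\sqrt{\frac\delta2}\,(1-t_p).$$
On this range, convexity gives $E^*(p)=\ln(1/t_p)\le\frac94(\ln3)(1-t_p)$. Hence $\Pi\le45\pi\sqrt{2/\delta}<200/\sqrt\delta$. ∎
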